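\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lb}{{[}}
\newcommand{\rb}{{]}}

\title{Reconstructing Arbitrary Trees from Traces by Erasing Brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the reconstruction of a tree from its traces. Maranzatto~\cite{Mar21}
proved that the labels of a tree of known topology can be learned from as few
traces as a string of the same size. We derive this theorem, in both the tree
edit distance model and the left-propagation model, from one rule: when a tree is
written in brackets, deleting a node erases its opening bracket and one closing
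bracket. The same rule simplifies Maranzatto's theorem on learning the topology
of ``fuzzy'' trees and removes its hypothesis. In the tree edit distance model
with deletion rate $q$, the topology of any tree on $n$ nodes is no harder to
learn than a string of $2n$ bits with deletion rate $\sqrt q$. The lower bounds
of~\cite{Mar21} for learning topologies also follow in a few lines.
\end{abstract}

\section{Introduction}

Davies, R\'acz and Rashtchian~\cite{DRR21} asked how many randomly damaged copies
of a labeled tree are needed to recover it. The main theorem of
Maranzatto~\cite[Theorem~4]{Mar21} says that when the topology is known, no tree
needs more copies than a string does. This paper gives a short, complete proof of
that theorem, and then applies the same argument to trees of unknown topology.

\subsection{String trace reconstruction}

Throughout, $0<q<1$. Algorithms know $n$ and $q$ and may be randomized.

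\begin{definition}[string trace reconstruction]
A trace of $s\in\{0,1\}^n$ at rate $q$ is what remains when every bit of $s$ is
erased independently with probability $q$. We write $T(n,q,\delta)$ for the least
$m$ such that some algorithm recovers every $s\in\{0,1\}^n$, with probability at
least $1-\delta$, from $m$ independent traces.
\end{definition}

Our reductions are stated in terms of $T$, and their proofs rely on no outside
results. Known bounds for strings enter only when we convert them into numerical
bounds.

\subsection{Tree trace reconstruction}

Trees are rooted, and the children of each node are ordered from left to right.
As in~\cite{DRR21}, the root is unlabeled and is never deleted, and a \emph{tree
on $n$ nodes} has $n$ nodes besides the root. (To allow a labeled, deletable root,
hang the tree below a new one.) Each of these nodes $v$ has a label
$\ell(v)\in\{0,1\}$. The \emph{topology} is the ordered tree without its labels.

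There are two models for deleting a node $v$.
\begin{itemize}
\item \emph{Tree edit distance} (TED). In the list of children of its parent, $v$
is replaced by its own list of children.
\item \emph{Left-propagation}. Let $v=v_1,v_2,\dots,v_k$ be the path that follows
leftmost children from $v$ to a leaf. The node $v$ is discarded, each $v_{i+1}$
moves with its label into the position of $v_i$, and the vacated leaf position is
removed. The other positions keep their edges and their order.
\end{itemize}

\begin{definition}[tree trace reconstruction]
A trace of a tree $X$ at rate $q$ is produced by selecting every non-root node
independently with probability $q$ and deleting the selected nodes one after
another. The task is to recover $X$, with probability at least $1-\delta$, from
independent traces.
\end{definition}

All of our arguments hold for any order of the deletions.

\subsection{Our results}

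\begin{itemize}
\item Section~\ref{sec:known} proves the main theorem: in either model,
$T(n,q,\delta)$ traces suffice to learn the labels of a tree of known topology.
That section can be read alone. It needs no figure and no case analysis over pairs
of nodes.
\item Section~\ref{sec:lower} shows by an exact simulation that learning
topologies on $2n$ nodes under TED takes at least $T(n,q^2,\delta)$ traces. This is
the bound of~\cite[Lemma~7]{Mar21}, for a simpler family of trees.
\item Section~\ref{sec:upper} shows that $T(2n,\sqrt q,\delta)$ TED traces suffice
to learn the topology of any tree on $n$ nodes. This extends the bound
$\exp(\tilde O(n^{1/5}))$ of~\cite[Theorem~10]{Mar21} from fuzzy trees to all
trees.\footnote{That theorem is printed with $\tilde O(n^{1/5})$ traces. Its proof
and the introduction of~\cite{Mar21} both give $\exp(\tilde O(n^{1/5}))$, which we
take to be the intended bound.} To our knowledge this reduction is new.
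\item Section~\ref{sec:lp} rederives Maranzatto's exponential lower bound for
learning topologies under left-propagation.
\end{itemize}

\section{Related Work}\label{sec:related}

The string problem in this form is due to Batu~et~al.~\cite{BKKM04}. For fixed $q$
and $\delta$, Nazarov and Peres~\cite{NP17} and De~et~al.~\cite{DOS19} proved
$T(n,q,\delta)\le\exp(O(n^{1/3}))$, and Chase~\cite{Chase21} proved
\begin{equation}\label{eq:chase}
T(n,q,\delta)\le\exp\bigl(O(n^{1/5}\log^5 n)\bigr).
\end{equation}
A recent preprint of Burudgunte, Valiant and Wang~\cite{BVW26} gives an absolute
constant $c$ such that, for all $n>1$,
\begin{equation}\label{eq:bvw}
T(n,q,1/3)\le\exp\bigl((1-q)^{-7/3}(\log_2 n)^c\bigr).
\end{equation}
A majority vote over $O(\log(2/\delta))$ runs brings the error down to $\delta$.
Another recent preprint~\cite{OAI26} gives the lower bound
$n^{\Omega(\log\log n)}$ for fixed $q$ and $\delta$. For fixed $q$, Holden,
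Pemantle and Peres~\cite{HPP18} recover a uniformly random string with probability
$1-o(1)$ from $\exp(O(\log^{1/3}n))$ traces.

Davies~et~al.~\cite{DRR21} defined both tree models and studied complete $k$-ary
trees and spiders. Brailovskaya and R\'acz~\cite{BR23} treated further families of
known topology. Arbitrary trees were handled by Maranzatto~\cite{Mar20,Mar21}, and
the idea of handing the pre-order label sequence to a string algorithm belongs to
that work.\footnote{Our comparisons and numbering refer to~\cite{Mar21}. We have
not been able to consult the full text of the thesis~\cite{Mar20} or the later
conference paper~\cite{Mar24}.} The proof in~\cite{Mar21} checks that two surviving
nodes keep their relative order, according to the regions of a diagram in which
they lie. Its lemma is stated for both models, but only the TED case is argued.

Bracket words, also called Euler strings, are standard in the study of tree edit
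distance. It is classical there that a TED deletion erases one symbol of the
pre-order sequence (Guha~et~al.~\cite{GJKSY02}) and one matched pair of the Euler
string (see Akutsu~\cite{Aku06}). The TED half of Lemma~\ref{lem:erase} is this
one-line fact, and we claim no improvement on it. What we add to the proof of the
main theorem is that left-propagation obeys the same rule with a different closing
bracket, so one argument covers both models.

The simplification is larger for unknown topologies. Maranzatto calls a tree
\emph{fuzzy} of degree $m$ if every nonempty set of siblings that consists only of
leaves has exactly $m$ members. The argument in~\cite{Mar21} encodes such a tree by
two strings, and takes $m$ large so that a union bound over all traces prevents any
of these sets from vanishing. We use one string and an exact simulation, so there
is no bad event to exclude. Our starting point is an observation in the lower bound
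of~\cite{Mar21}: a bit stored in two nodes is entirely lost with probability $q^2$.
We apply it in reverse, to a node stored in two bits.

\section{Learning trees of known topology}\label{sec:known}

For a node $v$ with children $c_1,\dots,c_d$ from left to right, let
\[
w(v)=\lb_v\; w(c_1)\cdots w(c_d)\;\rb .
\]
Opening brackets are tagged by their nodes, and closing brackets are all alike. The
\emph{bracket word} $w(X)$ of a tree $X$ is the concatenation of the words of the
children of its root.

\begin{lemma}\label{lem:erase}
Deleting a node $v$ erases $\lb_v$ and one closing bracket from $w(X)$, and changes
nothing else. The closing bracket is the one \emph{matching} $\lb_v$ under TED, and
the \emph{first} one after $\lb_v$ under left-propagation.
\end{lemma}

\begin{proof}
A TED deletion replaces $w(v)$ by $w(c_1)\cdots w(c_d)$. For left-propagation, the
path $v=v_1,\dots,v_k$ of leftmost children appears in $w(X)$ as the block
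$\lb_{v_1}\,\lb_{v_2}\cdots\lb_{v_k}\,\rb$. Moving the nodes up and removing the leaf
position turns this block into $\lb_{v_2}\cdots\lb_{v_k}$.
\end{proof}

For example, deleting $a$ from $\lb_a\,\lb_b\,\rb\,\lb_c\,\rb\,\rb$ leaves
$\lb_b\,\rb\,\lb_c\,\rb$ under TED and $\lb_b\,\lb_c\,\rb\,\rb$ under
left-propagation. The main theorem follows by ignoring the closing brackets.

\begin{theorem}[Maranzatto~\cite{Mar21}]\label{thm:main}
In either deletion model, $T(n,q,\delta)$ traces suffice to recover, with
probability at least $1-\delta$, the labels of any tree on $n$ nodes of known
topology.
\end{theorem}

\begin{proof}
Let $s(X)\in\{0,1\}^n$ list the labels of the nodes of $X$ in the order of their
opening brackets. By Lemma~\ref{lem:erase}, each deletion erases from this list
exactly the bit of the deleted node. So if $Y$ is a trace of $X$ at rate $q$, then
$s(Y)$ is a trace of $s(X)$ at rate $q$. From $T(n,q,\delta)$ independent traces we
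therefore recover $s(X)$ with probability at least $1-\delta$, and the topology
tells us which node owns each bit.
\end{proof}

The reduction is deterministic and takes $O(n)$ time per trace. The bound is
attained by a star, whose traces are just string traces. Since uniformly random
labels make $s(X)$ uniformly random, all the upper bounds for strings quoted in
Section~\ref{sec:related} carry over.

\begin{corollary}
Fix $q$ and $\delta$. In either model, the labels of any tree of known topology can
be recovered from $\exp(\tilde O(n^{1/5}))$ traces by~\eqref{eq:chase}, and from
$\exp((\log n)^{O(1)})$ traces by~\eqref{eq:bvw}. Uniformly random labels can be
recovered with probability $1-o(1)$ from $\exp(O(\log^{1/3}n))$ traces.
\end{corollary}

\section{A lower bound on learning the topology}\label{sec:lower}

From now on the topology is unknown. Let $b(X)$ be $w(X)$ with its tags removed.
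This is a string of length $2n$ over a two-letter alphabet. It determines the
topology: the nodes are the matched pairs, and the parent of a pair is the innermost
pair enclosing it, or the root if there is none.

\begin{theorem}\label{thm:lower}
An algorithm that recovers every unlabeled tree on $2n$ nodes from TED traces at
rate $q$, with probability at least $1-\delta$, uses at least $T(n,q^2,\delta)$
traces.
\end{theorem}

\begin{proof}
Given $s\in\{0,1\}^n$, replace each $0$ by the block $\lb\,\rb\,\lb\,\rb$ and each
$1$ by the block $\lb\,\lb\,\rb\,\rb$. The result is $b(X_s)$ for a tree $X_s$ on
$2n$ nodes, and $X_s$ determines $s$. By Lemma~\ref{lem:erase}, in a trace of $X_s$
each block independently vanishes with probability $q^2$, becomes $\lb\,\rb$ with
probability $2q(1-q)$, and otherwise stays intact.

Now take a trace of $s$ at rate $q^2$. Independently replace each of its bits by
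$\lb\,\rb$ with probability $2q/(1+q)$, and by its block otherwise. Since
$(1-q^2)\cdot 2q/(1+q)=2q(1-q)$, this produces a trace of $X_s$. The tree algorithm
thus gives a string algorithm that uses equally many traces.
\end{proof}

\section{Recovering arbitrary trees}\label{sec:upper}

For a TED trace $Y$ of $X$, the word $b(Y)$ is not distributed as a string trace of
$b(X)$, because brackets disappear in pairs. We can remove this dependence by
erasing more brackets ourselves.

Put $r=\sqrt q$. To \emph{thin} $b(Y)$, treat each matched pair independently: erase
only its opening bracket with probability $\frac{r}{1+r}$, erase only its closing
bracket with probability $\frac{r}{1+r}$, and keep both with the remaining
probability $\frac{1-r}{1+r}$. This requires no knowledge of $X$.

\begin{lemma}\label{lem:thin}
If $Y$ is a TED trace of $X$ at rate $q$, then thinning $b(Y)$ gives a trace of the
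string $b(X)$ at rate $\sqrt q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:erase}, $b(Y)$ arises from $b(X)$ by erasing each matched pair
independently with probability $r^2$. The surviving pairs are still matched, so
they are the pairs on which thinning acts. Hence the $n$ pairs of $b(X)$ have
independent outcomes, with the following probabilities.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
opening bracket & closing bracket & probability\\
\midrule
erased & erased & $r^2$\\
erased & kept   & $(1-r^2)\frac{r}{1+r}=r(1-r)$\\
kept   & erased & $(1-r^2)\frac{r}{1+r}=(1-r)r$\\
kept   & kept   & $(1-r^2)\frac{1-r}{1+r}=(1-r)^2$\\
\bottomrule
\end{tabular}
\end{center}
This is a product distribution, so all $2n$ brackets are erased independently with
probability $r$.
\end{proof}

\begin{theorem}\label{thm:topology}
Under TED, the topology of any tree on $n$ nodes can be recovered with probability
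at least $1-\delta$ from $T(2n,\sqrt q,\delta)$ traces. For the topology and the
labels together,
\[
\max\bigl\{T(2n,\sqrt q,\delta/2),\;T(n,q,\delta/2)\bigr\}
\]
traces suffice.
\end{theorem}

\begin{proof}
Thin the traces independently. By Lemma~\ref{lem:thin}, a string algorithm then
recovers $b(X)$, and with it the topology. For the second claim, also recover $s(X)$
from the same traces before thinning, as in Theorem~\ref{thm:main}; computing $s(Y)$
does not use the topology of $X$. Each of the two steps fails with probability at
most $\delta/2$, and $b(X)$ and $s(X)$ together determine $X$.
\end{proof}

\begin{corollary}
Fix $q$ and $\delta$. Under TED, the topology and labels of any tree on $n$ nodes
can be recovered from $\exp(\tilde O(n^{1/5}))$ traces by~\eqref{eq:chase}, and from
$\exp((\log n)^{O(1)})$ traces by~\eqref{eq:bvw}.
\end{corollary}

\section{Recovery under Left-Propagation}\label{sec:lp}

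The restriction to TED in Section~\ref{sec:upper} is necessary. The example below is
Maranzatto's, and Lemma~\ref{lem:erase} makes it quick to check.

\begin{theorem}[Maranzatto~\cite{Mar21}]
For $n\ge2$, recovering every topology on $n$ nodes with probability at least
$1-\delta$ under left-propagation takes at least $(1-2\delta)(1-q)^{-n}$ traces.
\end{theorem}

\begin{proof}
Consider the unlabeled path $\lb^{n}\,\rb^{n}$ and the unlabeled forked path
$\lb^{n-1}\,\rb\,\lb\,\rb^{n-1}$, where exponents denote repetition. In either word,
erasing any opening bracket and the first closing bracket after it leaves
$\lb^{n-1}\,\rb^{n-1}$. So any $k\ge1$ deletions turn both trees into the path on
$n-k$ nodes. Couple their traces to have equal numbers of deletions. Two samples of
$m$ traces then differ with probability at most $m(1-q)^n$, and this probability
must be at least $1-2\delta$ if an algorithm succeeds on both trees.
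\end{proof}

\section{Discussion}

The two deletion models differ only in which closing bracket they erase. Labels are
read from the opening brackets, which is why one proof of Theorem~\ref{thm:main}
serves for both. The topology also depends on the closing brackets, and there the
models separate. If $U(n,q,\delta)$ is the number of TED traces needed to learn
every unlabeled tree on $n$ nodes, Theorems~\ref{thm:lower} and~\ref{thm:topology}
give
\[
T(n,q^2,\delta)\;\le\;U(2n,q,\delta)\;\le\;T(4n,\sqrt q,\delta).
\]
Thus learning a topology under TED is equivalent to learning a string, up to a
constant factor in the length and a change of deletion rate. We do not know whether
the change of rate can be avoided.

\end{document}
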